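# Strict Dissipativity of Markov Decision Processes: A Steady-State Characterization in Total Variation and Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional strict dissipativity guarantees that the state distribution of an undiscounted Markov Decision Process (MDP) is asymptotically stable, provided that the storage functional is bounded and a controllability bound holds. We strengthen this result and characterize its hypothesis. We treat a class of dissimilarity measures containing the total variation distance and the Kullback-Leibler divergence, each taken on all distributions for which it is finite. In this class, a finite value and a storage functional bounded from below already give exponential stability. We then consider expected stage costs for which the average-cost Bellman equation has a solution, and allow randomized policies. We prove that strict dissipativity, with a rotated value bounded from below, holds if and only if the steady-state problem is well posed and the optimal chain is aperiodic. The storage functional can then be chosen convex and such that the controllability bound holds. Under continuity, coercivity and drift conditions, well-posedness reduces to uniqueness of the optimal steady-state measure. This covers a class of nonlinear systems with Gaussian noise.

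## 1 Introduction

Economic Model Predictive Control (MPC) minimizes a stage cost that measures performance and need not be positive definite. Its stability analysis rests on strict dissipativity, which turns a rotated value function into a Lyapunov function [2,3]. For deterministic systems, this condition is also necessary for suitable forms of optimal steady-state operation and turnpike behavior, under controllability assumptions [4,5].

Under persistent noise, the state of a Markov Decision Process (MDP) does not converge, but its distribution may. Gros and Zanon [1] therefore formulated strict dissipativity on probability measures, using a nonlinear storage functional and a dissimilarity measure $D$. Their main theorem gives $D$-asymptotic stability of the optimal steady-state measure when the storage functional is bounded and the rotated value satisfies a controllability bound. For the Linear Quadratic Regulator (LQR), they verify the dissipation inequality in the Kullback-Leibler divergence, for Gaussian distributions under the optimal policy.

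This framework has since been extended to discounted problems [6] and to policies acting on the distribution [7], again with an upper bound on the value as an assumption. Schießl and coauthors related it to dissipativity for random variables and to turnpike properties [8]. They also constructed mean-square storage functions for linear-quadratic problems [9], and deduced practical stability of stochastic economic MPC from dissipativity [10]. Outside linear-quadratic problems and particular examples, these works take strict dissipativity as a hypothesis. We are not aware of a result describing which MDPs satisfy it.

*Contributions:* We work with *solid* dissimilarity measures. These include the total variation distance, its weighted versions, and the $\chi^2$ and Kullback-Leibler divergences, each on its full domain.

- Theorem 1 removes the controllability bound and the upper bound on the storage functional from [1, Theorem 2], and strengthens its conclusion to exponential stability.
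- Theorem 2, our main result, concerns expected stage costs with a solution of the Bellman equation, and randomized policies. It shows that strict dissipativity with a rotated value bounded from below is *equivalent* to well-posedness of the steady-state problem together with aperiodicity. The growth of the steady-state problem also determines the dissipation margin.
- Theorem 3 adds continuity, coercivity and drift conditions. Strict dissipativity is then equivalent to aperiodicity together with uniqueness of the optimal steady-state measure, which is already a standing assumption in [1]. Here deterministic policies suffice, and dissipativity in any dissimilarity measure that vanishes only at that measure implies exponential stability.

Three ingredients are classical. Theorem 1 adapts the Datko-Pazy type arguments of Zabczyk and Rolewicz [11,12]. The storage functional is built from the available storage of Willems [3]. The passage from averaged to exponential convergence uses the spectral theory of positive operators [13,14]. The new step is to control all time-varying policies by tests on steady states.

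Section 2 gives the setting. Section 3 proves exponential stability, and Section 4 proves the characterization. Section 5 treats smoothing noise and gives examples delimiting the results. Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Markov Decision Processes and Functional Dissipativity

This section recalls the result of [1] and introduces the dissimilarity measures that we consider.

The state space $S$ and the action space are Polish, and $\mathcal F$ is the Borel set of feasible state-action pairs. The successor of $(s,a)\in\mathcal F$ has law $\xi(s,a)$. A policy $\pi$ is a stochastic kernel selecting feasible actions, and it maps a state measure $\mu$ to its successor $\mu P_\pi$. We fix a deterministic optimal policy $\pi_\star$, write $P=P_{\pi_\star}$, and let $\rho_\star=\rho_\star P$ be the associated steady-state probability measure. For signed measures, $\mu_+$, $\mu_-$, $|\mu|$ and $\mu\wedge\nu$ denote the lattice operations.

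Let $\mathcal L[\rho,\pi]$ be a stage cost functional with $\mathcal L[\rho_\star,\pi_\star]=0$, and let $V_\star[\rho]=\sum_{k\ge0}\mathcal L[\rho P^k,\pi_\star]$ be the value. Let $D(\cdot\|\rho_\star)\geq0$ be a dissimilarity measure on a set $\mathcal R$ of probability measures, vanishing at $\rho_\star$. Functional strict dissipativity asks for $\lambda:\mathcal R\to\mathbb R$ and $\varrho\in\mathcal K_\infty$ with

$$\mathcal L[\rho,\pi]+\lambda[\rho]-\lambda[\rho P_\pi]\ge\varrho\big(D(\rho\|\rho_\star)\big).\tag{1}$$

Theorem 2 of [1] assumes (1) with $\lambda$ bounded from above and below, and the controllability bound

$$V_\star[\rho]+\lambda[\rho]\le\varrho_2\big(D(\rho\|\rho_\star)\big),\qquad\varrho_2\in\mathcal K_\infty.\tag{2}$$

It concludes that $\rho_\star$ is stable and attractive in the sense of $D$.

**Assumption 1 (Solid dissimilarity measure).** There is a Banach space $(X,\|\cdot\|)$ of finite signed measures on $S$ such that:

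- (N1) if $\mu\in X$ and $|\nu|\le|\mu|$, then $\nu\in X$ and $|\nu|(S)\le\|\nu\|\le\|\mu\|$;
- (N2) $\rho_\star\in X$, and $\|m\|\to0$ whenever $0\le m\le\rho_\star$ and $m(S)\to0$;
- (N3) $P$ maps $X$ into $X$;
- (N4) $\mathcal R$ consists of all probability measures in $X$, and there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\|\rho-\rho_\star\|)\le D(\rho\|\rho_\star)\le\alpha_2(\|\rho-\rho_\star\|)$ on $\mathcal R$.

Thus $X$ is a Banach lattice, and $P$ is bounded on $X$ because it is positive. We write $X_0=\{\mu\in X:\mu(S)=0\}$.

Assumption 1 holds for the total variation distance on all probability measures. It holds for the weighted norm $\|\mu\|_V=\int V\,d|\mu|$ if $V\ge1$ is $\rho_\star$-integrable and $PV/V$ is bounded. It holds for the $\chi^2$ divergence, with the $L^2(\rho_\star)$ norm of the density. The next lemma adds the divergence used in [1].

**Lemma 1.** *The Kullback-Leibler divergence satisfies Assumption 1 with $\mathcal R=\{\rho:D_{\rm KL}(\rho\|\rho_\star)<\infty\}$, $\alpha_1(r)=\frac14\min(r,r^2)$ and $\alpha_2(r)=3\max(r,r^2)$.*

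## 3 Exponential Stability for MDPs

We first show that (2) is not needed for solid dissimilarity measures. In this section, $\mathcal L$ may be any real-valued functional.

**Theorem 1.** *Let Assumption 1 hold, and let (1) hold for $\pi=\pi_\star$ and all $\rho\in\mathcal R$. Suppose that, for each $\rho\in\mathcal R$,*

$$\liminf_{n\to\infty}\Big(\sum_{k<n}\mathcal L[\rho P^k,\pi_\star]-\lambda[\rho P^n]\Big)<\infty.\tag{3}$$

*Then there are $C_0\geq1$ and $\beta_0\in(0,1)$ such that*

$$\|\mu P^k\|\le C_0\beta_0^k\|\mu\|\qquad\text{for all }\mu\in X_0,\ k\ge0.\tag{4}$$

*In particular, $D(\rho P^k\|\rho_\star)\le\alpha_2\big(C_0\beta_0^k\,\alpha_1^{-1}(D(\rho\|\rho_\star))\big)$ on $\mathcal R$.*

**Remark 1.** Condition (3) holds if $V_\star$ is finite on $\mathcal R$ and $\lambda$ is bounded from below. Allowing an unbounded $\lambda$ matters already for the LQR. There, concentrated Gaussians have bounded cost and arbitrarily large $D_{\rm KL}$, so no bounded $\lambda$ satisfies (1). On the other hand, [1] allows any $D$ and any domain. Section 5.3 shows that Theorem 1 is false in that generality.

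**Proof (of Theorem 1).** Put $\tilde\varrho=\varrho\circ\alpha_1$. Summing (1) and using (3) gives

$$F(\rho):=\sum_{k\ge0}\tilde\varrho(\|\rho P^k-\rho_\star\|)<\infty\qquad\text{for all }\rho\in\mathcal R.\tag{5}$$

The rest of the proof uses only (5). It implies $\rho P^k\to\rho_\star$. Since $\mathcal R$ spans $X$, the uniform boundedness principle gives $C:=\sup_k\|P^k\|<\infty$. Hence $\|\rho P^N-\rho_\star\|\le C\|\rho P^k-\rho_\star\|$ for $k\le N$, and

$$\|\rho P^N-\rho_\star\|\le C\tilde\varrho^{-1}\big(F(\rho)/(N+1)\big).$$

The set $\mathcal R$ is closed in $X$ and $F$ is lower semicontinuous. By Baire's theorem, $F$ is bounded by some $\bar F$ on a neighborhood in $\mathcal R$ of some $\rho^\circ$.

Let $\mu\in X_0$ with $\|\mu\|\le1$. The measures $\nu^\pm=\mu_\pm+(1-\mu_+(S))\rho_\star$ lie in $\mathcal R$, have norm at most $1+\|\rho_\star\|$, and satisfy $\nu^+-\nu^-=\mu$. For some $\theta>0$ independent of $\mu$, both measures $(1-\theta)\rho^\circ+\theta\nu^\pm$ lie in the above neighborhood. Subtracting their trajectories gives

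$$\theta\|\mu P^N\|\le2C\tilde\varrho^{-1}\big(\bar F/(N+1)\big).$$

So $P^N$ is a strict contraction on $X_0$ for large $N$, which proves (4). ∎

## 4 Existence of Storage Functionals

We now determine when (1) can be satisfied for all policies. From here on, the stage cost is an expected value.

**Assumption 2 (Bellman equation).** We have $\mathcal L[\rho,\pi]=\mathbb E_{s\sim\rho,\,a\sim\pi}[L(s,a)-L_0]$ for a Borel function $L$. There is a Borel function $h$, integrable under every $\xi(s,a)$ and every $\rho\in\mathcal R$, such that

$$A(s,a):=L(s,a)-L_0+\int h\,d\xi(s,a)-h(s)\ge0,\qquad A(s,\pi_\star(s))=0.\tag{6}$$

This is the usual average-cost optimality equation [15]. We write $h[\rho]=\int h\,d\rho$ and normalize $h[\rho_\star]=0$. As a difference of positive functionals, $h[\cdot]$ is continuous on $X$. Hence $V_\star=h[\cdot]$ whenever (4) holds, and we call $\Phi=\lambda+h[\cdot]$ the *rotated value*.

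### 4.1 The steady-state problem

Any finite positive measure on $\mathcal F$ can be written as $\gamma=y\otimes\pi$, with a state measure $y$ and a policy $\pi$. We set

$$\gamma^0=y,\qquad\gamma^1=yP_\pi,\qquad c(\gamma)=\int A\,d\gamma,\qquad g(\gamma)=\|(\gamma^0-\gamma^1)_+\|.$$

We call $c(\gamma)$ the *regret*. We call $g(\gamma)$ the *inflow*, since it measures what must be added at each step to sustain $y$.

The measure $\gamma$ is *admissible* if $\gamma^0,\gamma^1\in X$ and $c(\gamma)<\infty$. Sums, positive multiples and positive minorants of admissible measures are admissible, and so is $y\otimes\pi_\star$ for $0\le y\in X$. For an admissible probability measure, (1) reads

$$c(\gamma)+\Phi[\gamma^0]-\Phi[\gamma^1]\ge\varrho\big(D(\gamma^0\|\rho_\star)\big).\tag{7}$$

A *trajectory* is a finite or infinite sequence of admissible probability measures $\rho_k\otimes\pi_k$ with $\rho_{k+1}=\rho_kP_{\pi_k}$. We write $c_k=c(\rho_k\otimes\pi_k)$ and $r_k=\|\rho_k-\rho_\star\|$. A *steady state* is an admissible probability measure with $\gamma^0=\gamma^1$. Its expected cost is $L_0+c(\gamma)$, so the optimal steady states are those with zero regret.

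**Definition 1.** The steady-state problem is *well posed* if $\|\gamma_j^0-\rho_\star\|\to0$ for every sequence of admissible probability measures with $c(\gamma_j)+g(\gamma_j)\to0$.

This is a form of Levitin-Polyak well-posedness [16]. It involves a single transition and no storage functional.

**Definition 2.** The optimal chain is *aperiodic* if there are no disjoint sets $S_0,\dots,S_{p-1}$, $p\ge2$, whose union has full $\rho_\star$-measure, such that $P(s,S_{i+1\bmod p})=1$ for every $i$ and $\rho_\star$-almost every $s\in S_i$.

The growth of the steady-state problem is described by

$$\omega(r)=\inf\{c(\gamma):\gamma\text{ steady state},\ \|\gamma^0-\rho_\star\|\ge r\},\qquad\psi(r)=\int_0^r\min\Big\{\frac{\omega(t)}t,1\Big\}dt,$$

with $\inf\emptyset=\infty$. Mixing a steady state with $\rho_\star\otimes\pi_\star$ shows that $\omega(r)/r$ is nondecreasing. Hence $\psi$ is convex and

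$$\min\{\omega(r/2),r/2\}\le\psi(r)\le\min\{\omega(r),r\}.\tag{8}$$

Well-posedness implies $\omega(r)>0$ for $r>0$, and then $\psi\in\mathcal K_\infty$. In that case we write $\sigma=\psi^{-1}$, so that $\sigma(c)\ge c$.

### 4.2 The characterization

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Inequality (1) holds for all admissible probability measures $\rho\otimes\pi$, with some $\varrho\in\mathcal K_\infty$ and some $\lambda:\mathcal R\to\mathbb R$ whose rotated value is bounded from below.*

*(b) The steady-state problem is well posed and the optimal chain is aperiodic.*

*(c) We have $\psi\in\mathcal K_\infty$, and there are $C\ge1$ and $\beta\in(0,1)$ such that every trajectory satisfies*

$$r_k\le C\beta^kr_0+C\sum_{j<k}\beta^{k-1-j}\sigma(c_j).\tag{9}$$

*(d) We have $\psi\in\mathcal K_\infty$, and there are $\kappa>0$ and a convex $\lambda:\mathcal R\to\mathbb R$ such that, for all admissible probability measures $\rho\otimes\pi$,*

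$$\mathcal L[\rho,\pi]+\lambda[\rho]-\lambda[\rho P_\pi]\ge\psi(\kappa\|\rho-\rho_\star\|),\qquad0\le h[\rho]+\lambda[\rho]\le\psi(\|\rho-\rho_\star\|).$$

**Remark 2.** The last bound in (d) gives (2). So whenever a storage functional as in (a) exists, there is one that satisfies the controllability assumption of [1]. Estimate (9) also covers suboptimal policies: $\rho_k\to\rho_\star$ along every trajectory whose regret per step tends to zero.

**Remark 3.** Evaluating (7) at steady states shows that any margin $\tilde\varrho(\|\rho-\rho_\star\|)$ with $\tilde\varrho\in\mathcal K_\infty$ satisfies $\tilde\varrho\le\omega$. Suppose that some steady state has $\gamma^0\neq\rho_\star$. Then $\omega(r)=O(r)$ near zero, and (8) gives $\psi(\kappa r)\ge\omega(\kappa'r)$ for small $r$ and some $\kappa'>0$. The margin in (d) is then optimal near $\rho_\star$, up to a rescaling of its argument.

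**Remark 4.** Statement (a) includes randomized policies, whereas [1] uses deterministic ones. For the total variation distance this makes no difference. Indeed, the proof uses (a) only through the summed inequality (13) below. Since $r_k\le2$, one may replace $\tilde\varrho$ there by the convex function $\frac12\int_0^r\tilde\varrho$, which is a minorant on $[0,2]$. A finite sequence of randomized policies is a mixture of sequences of deterministic ones, so Jensen's inequality extends (13) from the latter to the former. Theorem 3 gives a second setting where deterministic policies suffice.

The proof uses three lemmas, all under Assumptions 1 and 2. For an admissible $\gamma$, let $\Delta(\gamma)=\gamma^1-\gamma^0P\in X_0$ be the effect of deviating from $\pi_\star$.

**Lemma 2.** *Let the steady-state problem be well posed. There are constants $K_\varepsilon$ for $\varepsilon>0$, $C_1,K_0\ge1$ and $\eta\in(0,1]$ such that every admissible $\gamma$, of any mass, with $y=\gamma^0$ satisfies*

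$$\|y-y(S)\rho_\star\|\le\varepsilon y(S)+K_\varepsilon\big(g(\gamma)+c(\gamma)\big),\tag{10}$$

$$\max\{\|\gamma^1\|,\|\Delta(\gamma)\|\}\le C_1\big(\|y\|+c(\gamma)\big).\tag{11}$$

*If $y$ is concentrated on a set $B$ with $\rho_\star(B)\le\eta$, then also*

$$\|y\|\le K_0\big(g(\gamma)+c(\gamma)\big).\tag{12}$$

**Lemma 3.** *Statement (b) implies (4).*

**Lemma 4.** *Under (b), there is $C_2$ such that $\|\Delta(\gamma)\|\le C_2M\sigma(c(\gamma))$ for all $M\ge1$ and all admissible $\gamma$ with $\gamma^0\le M\rho_\star$.*

To prove (9), we split each $\rho_k$ into a part below $M\rho_\star$ and an excess. By Lemma 4, the first part nearly follows the optimal chain when the regret is small. The excess lives on sets of small $\rho_\star$-measure, where (12) prevents it from persisting cheaply.

**Proof (of Theorem 2).**

**(b) ⇒ (c).** Lemma 3 gives (4). Enlarge $K_0$ so that $q:=1-1/(2K_0)\ge\beta_0$, and note that $q\ge\frac12$. Fix an integer $N\geq1$, to be chosen below, and put $M=(N+1)/\eta$. Along a trajectory, define

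$$m_k=\rho_k\wedge M\rho_\star,\qquad x_k=(\rho_k-M\rho_\star)_+,\qquad d_k=\Delta(m_k\otimes\pi_k).$$

Then $\|x_0\|\le r_0$, and $\|d_k\|\le C_2M\sigma(c_k)$ by Lemma 4. Since $\rho_{k+1}=m_kP+d_k+x_kP_{\pi_k}$ and $m_kP\le M\rho_\star$,

$$x_{k+1}\le x_kP_{\pi_k}+|d_k|.$$

Moreover, $x_k$ is concentrated on a positive set $B_k$ of $\rho_k-M\rho_\star$, and $M\rho_\star(B_k)\le\rho_k(B_k)\le1$.

For $n\le N$, consider the admissible measure

$$\gamma=\sum_{k<n}q^{n-k}x_k\otimes\pi_k+x_n\otimes\pi_\star,\qquad y=\gamma^0=\sum_{k\le n}q^{n-k}x_k.$$

The measure $y$ is concentrated on $B_0\cup\dots\cup B_n$, whose $\rho_\star$-measure is at most $\eta$. Also,

$$\gamma^1\ge\sum_{k<n}q^{n-k}\big(x_{k+1}-|d_k|\big)\ge qy-q^nx_0-\sum_{k<n}|d_k|.$$

Therefore (12) gives

$$\|y\|\le K_0\Big((1-q)\|y\|+q^nr_0+\sum_{k<n}(\|d_k\|+c_k)\Big).$$

Write $E_n=\sum_{k<n}\sigma(c_k)$. As $K_0(1-q)=\frac12$ and $x_n\le y$, we obtain

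$$\|x_n\|\le2K_0q^nr_0+2K_0(C_2M+1)E_n.$$

We now use the identity

$$\rho_{k+1}-\rho_\star=(\rho_k-\rho_\star)P+d_k+\Delta(x_k\otimes\pi_k),$$

all of whose terms lie in $X_0$. By (4) and (11), for $n\le N$,

$$\begin{aligned}r_n&\le C_0q^nr_0+C_0\sum_{k<n}q^{n-1-k}\big(\|d_k\|+C_1\|x_k\|+C_1c_k\big)\\&\le C_0(1+4nC_1K_0)q^n\,r_0+C'_NE_n,\end{aligned}$$

where $C'_N$ depends on $N$ but not on the trajectory. The coefficient of $r_0$ does not involve $M$. We can therefore choose $N$ so that it is at most $\frac12$ for $n=N$. Applying the estimate on consecutive blocks of length $N$ gives (9) with $\beta=2^{-1/N}$.

**(c) ⇒ (d).** Let $\kappa=(1-\beta)/C$. By (9), $\kappa r_k$ is bounded by a combination of $r_0,\sigma(c_0),\dots,\sigma(c_{k-1})$ with nonnegative weights of sum at most one. Since $\psi$ is convex and $\psi(0)=0$,

$$\psi(\kappa r_k)\le(1-\beta)\Big(\beta^k\psi(r_0)+\sum_{j<k}\beta^{k-1-j}c_j\Big).$$

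Summing over $k$ shows that the available storage

$$\Phi[\rho]:=\sup\sum_{k<n}\big(\psi(\kappa r_k)-c_k\big),$$

taken over all $n\ge0$ and all trajectories from $\rho$, satisfies $0\le\Phi[\rho]\le\psi(\|\rho-\rho_\star\|)$. Prepending an admissible probability measure $\gamma$ to a trajectory from $\gamma^1$ gives

$$\Phi[\gamma^0]\ge\psi(\kappa\|\gamma^0-\rho_\star\|)-c(\gamma)+\Phi[\gamma^1].$$

Any trajectory from $t\rho'+(1-t)\rho''$, $0<t<1$, is the same mixture of the trajectories from $\rho'$ and $\rho''$ under its policies, and these are admissible. Hence $\Phi$ is convex, and $\lambda=\Phi-h[\cdot]$ satisfies (d).

**(d) ⇒ (a).** Take $\varrho=\psi(\kappa\alpha_2^{-1}(\cdot))$.

**(a) ⇒ (b).** Shift $\lambda$ so that $\Phi\ge0$, and put $\tilde\varrho=\varrho\circ\alpha_1$. Summing (7), with a last step under $\pi_\star$, gives for every trajectory

$$\sum_{k\le n}\tilde\varrho(r_k)\le\Phi[\rho_0]+\sum_{k<n}c_k.\tag{13}$$

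This implies (5), and hence (4). In a periodic chain, the measures $p\mathbf 1_{S_i}\rho_\star\in\mathcal R$ form a nonconstant periodic orbit, which (4) excludes. Well-posedness takes three steps, because $\Phi$ is not assumed to be locally bounded.

*Step 1: a one-step bound.* We claim that $\|\gamma^1\|\le C'(\|\gamma^0\|+c(\gamma))$ for some $C'$ and all admissible $\gamma$. Otherwise there are admissible probability measures $\gamma_j$, $j\ge1$, with $\|\gamma_j^1\|\ge4^ja_j$, where $a_j=\|\gamma_j^0\|+c(\gamma_j)\ge1$. Put $t_j=2^{-j}/a_j$ and

$$\hat\rho=\sum_jt_j\gamma_j^0+\Big(1-\sum_jt_j\Big)\rho_\star\in\mathcal R.$$

The measure $t_j\gamma_j+(\hat\rho-t_j\gamma_j^0)\otimes\pi_\star$ starts at $\hat\rho$, has regret at most $1$, and has a successor of norm at least $2^j$. This contradicts (13) for large $j$.

*Step 2: long cheap excursions.* Suppose that well-posedness fails. After mixing with $\rho_\star\otimes\pi_\star$, we find $\varepsilon>0$ and admissible probability measures $\gamma=y\otimes\pi$ with $\|y-\rho_\star\|=\varepsilon$ and $g(\gamma)+c(\gamma)$ arbitrarily small.

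The positive and negative parts of $y-\rho_\star$ have equal mass, and the negative part is at most $\rho_\star$. By (N1) and (N2), it follows that $\|(y-\rho_\star)_+\|\ge2\varepsilon'$ for some $\varepsilon'>0$ depending only on $\varepsilon$.

Put $m_0=y$ and $m_{k+1}=(m_kP_\pi)\wedge y$. Starting from $\rho_0=y$, use at time $k$ the state-action measure $m_k\otimes\pi+(\rho_k-m_k)\otimes\pi_\star$. By induction $\rho_k\ge m_k$, so this defines a trajectory, and $c_k\le c(\gamma)$. The loss $l_k=y-m_k$ satisfies $l_0=0$ and

$$l_{k+1}=(y-yP_\pi+l_kP_\pi)_+,\qquad\text{so}\qquad\|l_{k+1}\|\le g(\gamma)+C'\big(\|l_k\|+c(\gamma)\big).$$

Given $n$, we can thus choose $\gamma$ so that $nc(\gamma)\le1$ and $\|l_k\|\le\varepsilon'$ for $k\le n$. Since $(y-\rho_\star)_+\le(\rho_k-\rho_\star)_++l_k$, this trajectory has $r_k\ge\varepsilon'$ for all $k\le n$.

*Step 3: a common initial measure.* For $j\ge1$, let $t_j=2^{-j}$. Choose $k_j$ with $C_0\beta_0^{k_j}\varepsilon\le t_j\varepsilon'/2$, and then $n_j\ge k_j+j/\tilde\varrho(t_j\varepsilon'/2)$. Let $y_j$ be the initial measure of an excursion of length $n_j$ from Step 2, and put $\hat\rho=\sum_jt_jy_j\in\mathcal R$.

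Fix $j$. Let the component $t_jy_j$ follow its excursion, and let the remainder of $\hat\rho$ follow $\pi_\star$. The resulting trajectory has total regret at most $1$. By (4),

$$r_k\ge t_j\varepsilon'-C_0\beta_0^k\varepsilon\ge t_j\varepsilon'/2\qquad\text{for }k_j\le k\le n_j.$$

Now (13) gives $j\le\Phi[\hat\rho]+1$ for every $j$, a contradiction. ∎

## 5 The Case of Smoothing Noise

This section reduces well-posedness to uniqueness when the transition law depends continuously, in the norm of $X$, on the state and action.

### 5.1 Dissipativity from uniqueness

**Assumption 3.** The set $\mathcal F$ is closed, and there are a continuous $V:S\to[1,\infty)$ and constants $\alpha\in[0,1)$, $b>0$ such that:

- (S1) $A$ is lower semicontinuous, and $V+A$ has compact sublevel sets in $\mathcal F$;
- (S2) $\xi:\mathcal F\to X$ is continuous, $\|\xi(s,a)\|\le b(V(s)+A(s,a))$, and $\|\mu\|_V\le b\|\mu\|$ on $X$;
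- (S3) $\int V\,d\xi(s,a)\le\alpha V(s)+b+bA(s,a)$.

By (S2), every $\gamma$ with $\gamma^0\in X$ and finite regret is admissible, with $\gamma^1=\int\xi\,d\gamma$ as a Bochner integral. For finite MDPs, Assumption 3 holds in total variation with $V=1$.

**Lemma 5.** *Let Assumptions 1–3 hold, and let $\gamma_j$ be admissible probability measures with $c(\gamma_j)+g(\gamma_j)\to0$. Then there is an optimal steady state $\gamma$ such that, along a subsequence, $\gamma_j^0\to\gamma^0$ in total variation and $\|(\gamma_j^0-\gamma^0)_+\|\to0$.*

**Theorem 3.** *Under Assumptions 1–3, the following are equivalent.*

*(i) For some dissimilarity measure $D'$ that is positive on $\mathcal R\setminus\{\rho_\star\}$, some $\varrho\in\mathcal K_\infty$ and some $\lambda:\mathcal R\to\mathbb R$, inequality (1) holds with $D'$ for all admissible $\rho\otimes\pi$ with $\rho\in\mathcal R$ and $\pi$ deterministic.*

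*(ii) Every optimal steady state with a deterministic policy has state measure $\rho_\star$, and the optimal chain is aperiodic.*

*(iii) Statements (a)–(d) of Theorem 2 hold.*

**Remark 5.** In (i), $\lambda$ need not be bounded on either side, and $D'$ need not be solid. Under Assumptions 1–3, dissipativity in a Wasserstein metric, for instance, therefore implies exponential stability in the norm of $X$.

**Proof (of Theorem 3).** Clearly (iii) implies (i). Assume (i). At an optimal steady state with a deterministic policy, the left side of (1) vanishes, so the state measure is $\rho_\star$. If the chain were periodic, summing (1) over the orbit $p\mathbf 1_{S_i}\rho_\star$ would give zero on the left and a positive number on the right. This proves (ii).

Assume (ii). We first extend uniqueness to randomized policies. Call a policy *conserving* if at every state it uses only actions with $A=0$.

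Let $\pi'$ be deterministic and conserving, and let $\nu\in\mathcal R$. With $\nu_n=\frac1n\sum_{k<n}\nu P_{\pi'}^k$, the measure $\nu_n\otimes\pi'$ has zero regret and inflow at most $\|\nu\|/n$. By Lemma 5, a subsequence of $\nu_n$ converges in total variation to an element of $\mathcal R$. This limit is $P_{\pi'}$-invariant, so it equals $\rho_\star$. Consequently:

1. $\rho_\star P_{\pi'}=\rho_\star$;
2. $\rho_\star(B)=1$ for every set $B$ that is absorbing for $P_{\pi'}$ and carries some $\nu\in\mathcal R$.

Now let $\rho\otimes\pi$ be any optimal steady state. After a change on a $\rho$-null set, $\pi$ is conserving. Write $\pi(\cdot|s)$ as the law of $u\mapsto a(s,u)$, with $a$ Borel and $u$ uniform on $[0,1]$. Replacing $a(s,u)$ by $\pi_\star(s)$ where necessary, every $a(\cdot,u)$ is a conserving policy. The first property then gives $\rho_\star P_\pi=\rho_\star$.

Suppose that $\rho\ne\rho_\star$. The nonzero measures $\nu^\pm=(\rho-\rho_\star)_\pm$ satisfy $\nu^\pm\le\nu^\pm P_\pi$, so they are invariant by conservation of mass. They are concentrated on disjoint Borel sets. Repeatedly replacing each such set $B$ by $\{s\in B:P_\pi(s,B)=1\}$ and intersecting, we obtain disjoint $P_\pi$-absorbing sets $B^\pm$ carrying $\nu^\pm$.

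By the Blackwell–Ryll-Nardzewski theorem [17], a Borel set of state-action pairs whose sections all have positive $\pi(\cdot|s)$-probability contains the graph of a Borel map. Hence some deterministic conserving policy makes both $B^+$ and $B^-$ absorbing. This contradicts the second property.

Every optimal steady state thus has state measure $\rho_\star$. By Lemma 5, every sequence as in Definition 1 has a subsequence with $\|(\gamma_j^0-\rho_\star)_+\|\to0$. The negative parts then tend to zero by (N2). The steady-state problem is therefore well posed, and (b) holds. ∎

### 5.2 Gaussian noise

Consider the dynamics $s_{k+1}=f(s_k,a_k)+w_k$ on $\mathbb R^n$, where $f$ is continuous, $\mathcal F$ is closed, and the $w_k\sim\mathcal N(0,\Sigma)$ are i.i.d. with $\Sigma\succ0$. Let $|\cdot|$ be a norm induced by an inner product, and put $V(s)=1+|s|^2$.

**Corollary 1.** *Suppose that (6) holds with $|h|/V$ bounded, that (S1) holds, and that for some $\alpha\in[0,1)$ and $b>0$*

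$$|f(s,a)|^2\le\alpha|s|^2+b+bA(s,a).\tag{14}$$

*Let $D$ be $D_{\rm KL}$ or the distance induced by $\|\cdot\|_V$. Then (a)–(d) hold if and only if $\rho_\star$ is the only optimal steady-state measure under deterministic policies.*

**Proof.** The transition densities are positive, so the chain is aperiodic. It remains to verify Assumptions 1–3. Below, $C$ denotes constants that may change.

Choose $\delta>0$ with $\alpha'=(1+\delta)\alpha<1$. Under $\pi_\star$, (14) gives $|f+w|^2\le\alpha'|s|^2+C+C|w|^2$. For small $\varepsilon>0$, the function $W=e^{\varepsilon V}$ therefore satisfies $PW\le CW^{\alpha'}\le\frac12W+C$. By invariance,

$$\int(W\wedge R)\,d\rho_\star\le\int\big((2^{-k}W+2C)\wedge R\big)d\rho_\star.$$

Letting $k\to\infty$ and then $R\to\infty$ yields $\int W\,d\rho_\star<\infty$.

We have $\int V\,d\xi(s,a)=|f(s,a)|^2+C$, and Gaussian laws depend continuously on their mean in $\|\cdot\|_V$. With (14), this settles the case of the weighted norm and proves (S3).

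For $D_{\rm KL}$, we use $\Psi$, $I$ and the norm from the proof of Lemma 1. Young's inequality $xy\le\Psi(x)+e^y$, with $y=\varepsilon V$, gives $\|\mu\|_V\le C\|\mu\|$. In particular, $h$ is integrable on $\mathcal R$.

As a mixture of Gaussians with covariance $\Sigma$, the measure $\rho_\star$ has a density $p_\star\ge e^{-CV}$. Let $\mu$ have a Lebesgue density $v$ with $|v|$ bounded by the maximum of the noise density. Since $\Psi(x)\le x\log(1+x)$,

$$I(\mu)\le\int|v|\log(1+|v|/p_\star)\,ds\le C\|\mu\|_V.$$

Apply this to $\xi(s,a)$ and to $\xi(s,a)-\xi(s',a')$. Together with (15) below, it gives the bound and the continuity in (S2). Theorem 3 now applies. ∎

**Remark 6.** For a stabilizable LQR with a positive definite stage cost, $h$ is quadratic and $A$ is a positive definite quadratic form in $a-\pi_\star(s)$. Hence (S1) holds, and (14) holds in a norm for which the optimal closed-loop matrix is a strict contraction. Optimal steady states must use $\pi_\star$, so $\rho_\star$ is unique. The LQR is therefore strictly dissipative in $D_{\rm KL}$ for all distributions of finite divergence and all policies of finite cost. Unlike in [1, Theorem 3], the storage functional is given by a supremum and not in closed form.

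### 5.3 Illustration

The following uncontrolled examples show the role of the hypotheses. In the first three, $\rho_\star=\delta_0$.

*Without solidity, convergence need not be exponential.* Let $S=[0,1]$, $s_{k+1}=s_k/(1+s_k)$ and $L(s)=s^2$. Let $D(\rho\|\delta_0)=\mathbb E_\rho[s]$, the Wasserstein distance of order one. Then (1) holds with $\lambda=0$ and $\varrho(r)=r^2$. Since $s_k=s_0/(1+ks_0)$, we have $V_\star\le2D$, so (2) holds too. Yet $D(\delta_1P^k\|\delta_0)=1/(k+1)$.

*Without solidity, (2) cannot be dropped.* Keep this $D$, and let $S=\{0\}\cup\{2^{-j}:j\ge0\}$ and $L(s)=s$. The state doubles at each step, except that $1$ is sent to $0$. Then (1) holds with $\lambda=0$, and $V_\star\le2$. Every $\delta_{2^{-j}}$ reaches $\delta_1$, so $\delta_0$ is unstable.

*Asymptotic stability does not imply (a).* Let $S=\mathbb N_0$, $s_{k+1}=\max(s_k-1,0)$ and $L=h=0$, with the total variation distance. The steady state is unique and asymptotically stable, and the chain is aperiodic. However, the uniform law on $\{1,\dots,n\}$ has inflow $1/n$, so (b) fails. The inflow thus cannot be omitted from Definition 1. On the smaller domain of laws with finite mean, $\lambda[\rho]=2\mathbb E_\rho[s]$ satisfies (1), although no uniform exponential bound holds. Theorem 1 therefore does not extend to arbitrary domains.

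*Well-posedness does not imply aperiodicity.* For the chain that swaps two states, with $L=h=0$, the inflow equals $\|\rho-\rho_\star\|$ in total variation. The steady-state problem is well posed, but the chain has period two.

## 6 Conclusion

For solid dissimilarity measures, functional strict dissipativity yields exponential stability under the finiteness condition (3), with no controllability bound. For expected costs with a solution of the Bellman equation, dissipativity in the sense of Theorem 2 is equivalent to well-posedness of the steady-state problem together with aperiodicity. Under Assumption 3, well-posedness reduces to uniqueness.

The decay rates obtained here are not explicit, since they come from category and spectral arguments. We have not characterized dissipativity for cost functionals that are nonlinear in the distribution, or for Wasserstein metrics without smoothing noise.

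## References

[1] S. Gros and M. Zanon. Economic MPC of Markov decision processes: Dissipativity in undiscounted infinite-horizon optimal control. *Automatica*, 146, 2022. arXiv:2104.10997.

[2] D. Angeli, R. Amrit, and J. B. Rawlings. On average performance and stability of economic model predictive control. *IEEE Trans. Automat. Control*, 57, 2012.

[3] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.*, 45, 1972.

[4] M. A. Müller, D. Angeli, and F. Allgöwer. On necessity and robustness of dissipativity in economic model predictive control. *IEEE Trans. Automat. Control*, 60, 2015.

[5] L. Grüne and M. A. Müller. On the relation between strict dissipativity and turnpike properties. *Systems Control Lett.*, 90, 2016.

[6] A. B. Kordabad and S. Gros. Functional stability of discounted Markov decision processes using economic MPC dissipativity theory. arXiv:2203.16989.

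[7] X. Shen et al. Dissimilarity-based Markov decision processes for stabilizing state distributions. arXiv:2610.29024.

[8] J. Schießl, M. H. Baumann, T. Faulwasser, and L. Grüne. On the relationship between stochastic turnpike and dissipativity notions. arXiv:2311.07281.

[9] J. Schießl, R. Ou, T. Faulwasser, M. H. Baumann, and L. Grüne. Turnpike and dissipativity in generalized discrete-time stochastic linear-quadratic optimal control. arXiv:2309.05422.

[10] J. Schießl, H. Selder, R. Ou, M. H. Baumann, T. Faulwasser, and L. Grüne. Stability and performance of stochastic economic MPC: Stochastic characterization of the closed-loop asymptotics. arXiv:2510.19416.

[11] J. Zabczyk. Remarks on the control of discrete-time distributed parameter systems. *SIAM J. Control*, 12, 1974.

[12] S. Rolewicz. On uniform N-equistability. *J. Math. Anal. Appl.*, 115, 1986.

[13] H. H. Schaefer. *Banach Lattices and Positive Operators*. Springer, 1974.

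[14] M. Lin. Quasi-compactness and uniform ergodicity of positive operators. *Israel J. Math.*, 29, 1978.

[15] O. Hernández-Lerma and J. B. Lasserre. *Discrete-Time Markov Control Processes*. Springer, 1996.

[16] E. S. Levitin and B. T. Polyak. Convergence of minimizing sequences in conditional extremum problems. *Soviet Math. Dokl.*, 7, 1966.

[17] D. Blackwell and C. Ryll-Nardzewski. Non-existence of everywhere proper conditional distributions. *Ann. Math. Statist.*, 34, 1963.

## 7 Appendix

### 7.1 Proof of Lemma 1

Let $\Psi(x)=(1+x)\log(1+x)-x$ for $x\ge-1$. For $\mu=u\rho_\star$, put $I(\mu)=\int\Psi(|u|)\,d\rho_\star$. For $x\ge0$, the function $\Psi$ is convex and $\Psi(x)/x^2$ is decreasing. Thus $t^2\Psi(x)\le\Psi(tx)\le t\Psi(x)$ for $t\in[0,1]$.

It follows that $X=\{\mu:I(\mu)<\infty\}$ is an Orlicz space, whose Luxemburg norm $\ell(\mu)=\inf\{t>0:I(\mu/t)\le1\}$ satisfies

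$$\min(\ell,\ell^2)\le I\le\max(\ell,\ell^2).\tag{15}$$

Set $\|\mu\|=2\ell(\mu)$. Since $\Psi(e-1)=1$, Jensen's inequality gives $|\mu|(S)\le(e-1)\ell(\mu)$, and (N1) follows. For $0\le m\le\rho_\star$ we have $I(m)\le m(S)/2$, which gives (N2). The density of $\mu P$ is $\mathbb E[u(s_0)\mid s_1]$ for the stationary chain, so $I(\mu P)\le I(\mu)$ and (N3) holds.

Finally, $D_{\rm KL}(\rho\|\rho_\star)=\int\Psi(u)\,d\rho_\star$ when $\rho-\rho_\star=u\rho_\star$. On $[-1,0]$ we have $u^2/3\le\Psi(|u|)\le u^2/2\le\Psi(u)\le u^2$. Hence $I(\rho-\rho_\star)\le D_{\rm KL}(\rho\|\rho_\star)\le3I(\rho-\rho_\star)$, and (15) gives (N4). ∎

### 7.2 Proof of Lemma 2

By homogeneity, it suffices to prove (10) for probability measures. Choose $\delta>0$ such that $g+c\le\delta$ implies $\|\gamma^0-\rho_\star\|<\varepsilon$. Suppose that $r=\|y-\rho_\star\|>\varepsilon$, and mix $\gamma$ with $\rho_\star\otimes\pi_\star$, giving $\gamma$ the weight $\varepsilon/r$. The mixture is at distance exactly $\varepsilon$, so $(\varepsilon/r)(g(\gamma)+c(\gamma))>\delta$. This proves (10) with $K_\varepsilon=\varepsilon/\delta$.

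The measure $\gamma+\gamma^1\otimes\pi_\star$ has state measure $y+\gamma^1$, regret $c(\gamma)$ and inflow at most $\|y\|$. By (10) with $\varepsilon=1$,

$$\|\gamma^1\|\le\|y+\gamma^1\|\le2y(S)(1+\|\rho_\star\|)+K_1\big(\|y\|+c(\gamma)\big).$$

As $P$ is bounded, (11) follows.

By (N2), choose $\eta\in(0,1]$ such that $\rho_\star(B)\le\eta$ implies $\|\mathbf 1_B\rho_\star\|\le\frac14$. If $y$ is concentrated on such a set, then $y=\mathbf 1_B(y-y(S)\rho_\star)+y(S)\mathbf 1_B\rho_\star$. Using (10) with $\varepsilon=\frac14$ and $y(S)\le\|y\|$, we get

$$\|y\|\le\tfrac12\|y\|+K_{1/4}\big(g(\gamma)+c(\gamma)\big).$$

This proves (12). ∎

### 7.3 Proof of Lemma 3

We use the Lotz–Schaefer theorem [13, Theorem V.5.5]: *if the spectral radius of a positive operator on a Banach lattice is a pole of the resolvent with a residue of finite rank, then every spectral value of maximal modulus is a pole of the resolvent.* Spectra refer to the complexification of $X$.

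For $0\le y\in X$, the measure $\sum_{k<n}yP^k\otimes\pi_\star$ has zero regret and inflow at most $\|y\|$. By (10), the average $\bar P_n=\frac1n\sum_{k<n}P^k$ satisfies

$$\|y\bar P_n-y(S)\rho_\star\|\le(\varepsilon+K_\varepsilon/n)\|y\|.$$

By positivity, $\|P^n\|=O(n)$, so the spectral radius of $P$ is one. Applying the estimate to $\mu_+$ and $\mu_-$ shows that $\bar P_n$ has norm less than one on $X_0$ for large $n$. Since $I-\bar P_n$ is the product of $I-P$ and a polynomial in $P$, the operator $I-P$ is invertible on $X_0$.

The space $X$ is the direct sum of $X_0$ and the span of $\rho_\star$. Hence $1$ is a pole with a residue of rank one, and all invariant measures in $X$ are multiples of $\rho_\star$. By the quoted theorem, the spectrum on the unit circle consists of poles, and therefore of finitely many eigenvalues.

Let $\mu P=\zeta\mu$ with $|\zeta|=1$ and $\mu\ne0$. Then $|\mu|\le|\mu|P$, with equality by conservation of mass. After scaling, $\mu=u\rho_\star$ with $|u|=1$. For the stationary chain, $\mathbb E[u(s_0)\overline{u(s_1)}]=\zeta$, so $u(s_0)=\zeta u(s_1)$ almost surely.

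Each $u^j\rho_\star$ is then an eigenvector for $\zeta^j$, so $\zeta$ has a finite order $p$. The function $u^p$ is constant, and we may assume $u^p=1$. The chain permutes the sets $S_i=\{u=\zeta^{-i}\}$ cyclically, so aperiodicity forces $p=1$.

Thus $P$ has no spectral value of modulus one on $X_0$. Its spectral radius there is less than one, which is (4). ∎

### 7.4 Proof of Lemma 4

Dividing $\gamma$ by $M$, we may assume $\gamma=m\otimes\pi$ with $m\le\rho_\star$. We construct an exact steady state that detects $\Delta(\gamma)$. For $0\le\nu\le m$, abbreviate $\Delta(\nu)=\Delta(\nu\otimes\pi)$ and $c(\nu)=c(\nu\otimes\pi)$. Both are additive in $\nu$. Put $c=c(m)$.

By Lemma 3, $Z=\sum_{k\ge0}P^k$ is bounded on $X_0$ by some $G\ge1$. Set $\theta=1/(4GC_1)$ and $R(\nu)=\rho_\star+\theta\Delta(\nu)Z$. This signed measure has mass one and satisfies

$$R(\nu)=R(\nu)P+\theta\Delta(\nu)=(R(\nu)-\theta\nu)P+\theta\nu P_\pi.\tag{16}$$

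*Choice of $\nu$.* Define $\nu_0=m$, $\nu_{j+1}=\nu_j\wedge R(\nu_j)_+$ and $e_j=\nu_j-\nu_{j+1}=(\nu_j-R(\nu_j)_+)_+$. Since $m\le\rho_\star$, we have $e_0\le|\rho_\star-R(m)|$, so $\|e_0\|\le\|\Delta(m)\|/(4C_1)$. For $j\ge1$, the bound $\nu_j\le R(\nu_{j-1})_+$ gives

$$e_j\le|R(\nu_{j-1})-R(\nu_j)|=\theta|\Delta(e_{j-1})Z|.$$

By (11), $\|e_j\|\le\frac14(\|e_{j-1}\|+c(e_{j-1}))$. As $\sum_jc(e_j)\le c$, summation gives

$$\sum_j\|e_j\|\le\tfrac13\big(\|\Delta(m)\|/C_1+c\big).$$

Hence $\nu_j$ decreases to a limit $\nu$ in $X$. By (11),

$$\|\Delta(m)-\Delta(\nu)\|\le\tfrac13\|\Delta(m)\|+\tfrac43C_1c.\tag{17}$$

Dominated convergence gives $c(\nu_j-\nu)\to0$. So $R(\nu_j)\to\rho:=R(\nu)$ by (11), and therefore $\nu\le\rho_+$.

*Positivity of $\rho$.* By (16) and $\theta\nu\le\rho_+$, we have $\rho\ge-\rho_-P$, so $\rho_-\le\rho_-P$. Thus $\rho_-$ is invariant, and $\rho_-=t\rho_\star$ for some $t\ge0$. If $t>0$, then $\rho_+$ and $\rho_\star$ are mutually singular. Both dominate $\nu$, so $\nu=0$ and $\rho=\rho_\star$, a contradiction. Hence $\rho\in\mathcal R$.

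*Conclusion.* By (16), $\theta\nu\otimes\pi+(\rho-\theta\nu)\otimes\pi_\star$ is a steady state with state measure $\rho$ and regret at most $c$. By (8), $\|\rho-\rho_\star\|\le\sigma(c)$. Since $\theta\Delta(\nu)=(\rho-\rho_\star)(I-P)$, inequality (17) yields

$$\tfrac23\|\Delta(m)\|\le\frac{1+\|P\|}{\theta}\,\sigma(c)+\tfrac43C_1c.$$

The lemma follows from $c\le\sigma(c)$. ∎
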